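# Growth of the Multipliers in a Theorem of the Alternative: the Finite-Dimensional Case

Claude

*Autonomous unpublished manuscript*

**Abstract:** The theorem of the alternative of Heinecke and Oettli supplies an approximate Lagrange multiplier for each finite set of points and each tolerance ε. We characterize the finite-dimensional closed convex cones for which the growth of these multipliers, as ε → 0, can be bounded in terms of the cone alone. In dimension three such a bound may fail, but one always holds along a sequence of tolerances. In dimension four a single cone produces every rate of growth, up to constant rescaling.

## 1. Introduction and Problem Statement

Our standing *assumptions* and notation are these:

> $Y$ is a finite-dimensional Euclidean space, identified with its dual;
> $P\subset Y$ is a nonempty closed convex cone;
> $P^*:=\{y^*\in Y\mid\langle y^*,y\rangle\ge0\ \ \forall y\in P\}$, and $d(y):=\operatorname{dist}(y,-P)$.

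Let $Z$ be a real topological vector space, $Q\subset Z$ a convex cone with interior points, and $S\subset Y\times Z$ a nonempty convex set. Heinecke and Oettli [3, Theorem 1] proved, without any regularity hypothesis, that the system

$$(y,z)\in S,\qquad y\in-P,\qquad z\in\operatorname{int}(-Q)$$

is inconsistent exactly when some nonzero $(z^*,t^*)\in Q^*\times\mathbb R_+$ has the following property. For every $\varepsilon>0$ and every finite subset of $S$, some $y^*\in P^*$ satisfies

$$t^*-\varepsilon\le\langle y^*,y\rangle+\langle z^*,z\rangle$$

on that subset. We ask how large $y^*$ has to be.

The substitution $t=\langle z^*,z\rangle-t^*$ removes $Z$ from the question. For a nonempty finite $W\subset Y\times\mathbb R$ put

$$N(W,\varepsilon):=\inf\{\,|y^*|\ \mid\ y^*\in P^*,\ \ \langle y^*,y\rangle+t\ge-\varepsilon\ \ \forall(y,t)\in W\}.\tag{1}$$

We call $W$ a *test set* for $P$ if $N(W,\varepsilon)<\infty$ for all $\varepsilon>0$. These are exactly the sets arising from the theorem.

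If $P$ is polyhedral, linear programming duality permits $\varepsilon=0$ (compare [3, Remark 4]), so $N(W,\cdot)$ is bounded. In general $W$ is finite and $P$ is the only curved object in (1). One may therefore hope that $P$ alone limits the growth of $N$.

A *gauge* is a nonincreasing function $\varphi:(0,1]\to(0,\infty)$. We call $P$ *moderate* if there is one gauge $\varphi$ such that every test set $W$ satisfies

$$N(W,\varepsilon)\le\varphi(\varepsilon)\quad\text{for all sufficiently small }\varepsilon.\tag{2}$$

The threshold for $\varepsilon$ may depend on $W$. Allowing countably many gauges $\varphi_j$ gives the same notion, since they can be replaced by $\max_{j\le1/\varepsilon}\varphi_j(\varepsilon)$. In particular, constants and exponents depending on $W$ do no harm.

Our results are as follows.

- $P$ is moderate if and only if the valid linear inequalities for its linear sections form an $F_\sigma$-set. Products of moderate cones are moderate (Theorem 1). If $P$ is not moderate, then over $P\times P$ every gauge is exceeded, by a suitable test set, for *all* small $\varepsilon$ (Theorem 2).
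- A pointed cone with interior points in $\mathbb R^3$ is moderate if and only if the unit normals of its two-dimensional faces form a scattered set (Theorem 3). Every closed convex cone in $\mathbb R^3$ has a gauge which each test set obeys along some sequence $\varepsilon\to0$ (Theorem 4).
- Over one fixed cone in $\mathbb R^4$, test sets with two points realize every gauge up to constant rescaling (Theorem 5). Arbitrarily fast growth occurs even over an amenable cone in $\mathbb R^4$ (Theorem 6).

The closest earlier work concerns error bounds, of which (2) is a dual form (Lemma 2). Error bounds whose shape depends only on the cone are known for polyhedral cones [4], semidefinite cones [13], symmetric cones [11], the exponential cone [8] and the $p$-cones [9]. These cones are all moderate.

For a general cone, the facial residual functions of [8], [11] and the consistent error bounds of [10] give a bound for each individual system. To our knowledge it has not been asked whether one function serves for all systems over a given cone. Wang, Lourenço and Pong [14, Section 6] ask informally how mild the error bounds of an arbitrary cone must be. We answer a worst-case version of that question, and prove nothing about the almost-everywhere version which they discuss.

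## 2. The general case

We begin with the usual duality between multipliers and penalties. For $r\ge0$ let

$$\gamma(W,r):=\max\{-t-r\,d(y)\mid(y,t)\in\operatorname{conv}W\}.$$

Whenever a topology is needed, $W$ is written as an $n$-tuple, with repetitions allowed. Then $\gamma(\cdot,r)$ is continuous on $(Y\times\mathbb R)^n$.

**Lemma 1.** We have $N(W,\varepsilon)\le r$ if and only if $\gamma(W,r)\le\varepsilon$. As $r\to\infty$, $\gamma(W,r)$ decreases to

$$\gamma(W,\infty):=\sup\{-t\mid(y,t)\in\operatorname{conv}W,\ y\in-P\},$$

where $\sup\emptyset=-\infty$. Hence $W$ is a test set if and only if $\operatorname{conv}W$ misses $(-P)\times(-\infty,0)$.

*Proof.* Since $d(y)=\max\{\langle y^*,y\rangle\mid y^*\in P^*,\ |y^*|\le1\}$, the minimax theorem gives

$$-\gamma(W,r)=\max_{y^*\in P^*,\,|y^*|\le r}\ \min_{(y,t)\in W}\big(\langle y^*,y\rangle+t\big).$$

This proves the first assertion. Clearly $\gamma(W,r)\ge\gamma(W,\infty)$. If $\lim_r\gamma(W,r)$ is finite, then maximizers $(y_r,t_r)$ satisfy $d(y_r)\to0$. Any cluster point $(y,t)$ of them has $y\in-P$ and $-t\ge\lim_r\gamma(W,r)$. q.e.d.

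A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(\delta)\to0$ as $\delta\to0$. We say that $\omega$ *governs* $W$ if $-t\le\omega(d(y))$ on $\operatorname{conv}W$.

**Lemma 2.** $P$ is moderate if and only if there is a countable family of moduli such that every test set is governed by one of them.

*Proof.* If (2) holds for $\varepsilon\le1/j$, then by Lemma 1 the modulus $\omega_j(\delta):=\inf_{0<\varepsilon\le1/j}(\varepsilon+\varphi(\varepsilon)\delta)$ governs $W$.

Conversely, let $\omega$ govern $W$, and let $C$ be a positive integer with $-t\le C$ on $W$. Treating $d(y)\le\delta$ and $d(y)>\delta$ separately in Lemma 1, we obtain

$$\delta>0,\ \ \omega(\delta)\le\varepsilon\quad\Longrightarrow\quad N(W,\varepsilon)\le C/\delta.\tag{3}$$

Take for $\delta$ the largest $1/n$ with $\omega(1/n)\le\varepsilon$. This yields one gauge for each of the countably many pairs $(\omega,C)$. q.e.d.

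We identify subspaces $L\subset Y$ with their orthogonal projectors $\pi_L$, so that they form a compact space. Put

$$\mathcal I(P):=\{(L,c)\mid L\text{ a subspace of }Y,\ c\in Y,\ \langle c,y\rangle\ge0\ \ \forall y\in L\cap P\}.$$

**Theorem 1.** These three conditions are equivalent:

(i) $P$ is moderate.

(ii) For every $n$, the test sets form an $F_\sigma$-subset $\mathcal T_n$ of $(Y\times\mathbb R)^n$.

(iii) $\mathcal I(P)$ is an $F_\sigma$-set.

Moreover, every finite product of moderate cones is moderate.

*Proof.* a) Assume (i). Then $\mathcal T_n$ is the union over $j$ of the closed sets

$$\{W\mid\gamma(W,\varphi(\varepsilon))\le\varepsilon\ \ \forall\varepsilon\in(0,1/j]\}.$$

So (ii) holds.

b) Assume (ii). Let $V$ be the vertex set of a cube in $Y$ centred at $0$. The tuple $(\pi_Lv,-\langle c,\pi_Lv\rangle)_{v\in V}$ depends continuously on $(L,c)$. By Lemma 1 it is a test set exactly when $(L,c)\in\mathcal I(P)$. This gives (iii).

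c) It remains to show that $P=P_1\times\dots\times P_k$ is moderate whenever each $P_i\subset Y_i$ satisfies (iii). We use facial reduction [1], composing the errors as in [8], [11], [13].

Each $\mathcal I(P_i)$ is a countable union of nonempty compact sets $\mathcal J$. For each such $\mathcal J$, compactness shows that

$$\omega_{\mathcal J}(\delta):=\max\{\langle c,y\rangle\mid(L,c)\in\mathcal J,\ y\in L,\ |y|\le1,\ \operatorname{dist}(y,-P_i)\le\delta\}$$

is a modulus. Let $\mathcal M$ be the countable family of moduli generated from the identity and all the $\omega_{\mathcal J}$ by sums and compositions. Call a real function on a polytope $T\subset Y\times\mathbb R$ *small* if it is at most $\omega(d(y))$ on $T$ for some $\omega\in\mathcal M$. Sums and positive multiples of small functions are small.

Let $L=L_1\times\dots\times L_k$ be a product of subspaces, $W\subset L\times\mathbb R$ a test set, and $T=\operatorname{conv}W$. We show by induction on $\dim L$ that $-t$ is small on $T$. Taking $L=Y$ and applying Lemma 2 then finishes the proof.

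If $L=\{0\}$, then $t\ge0$ on $T$. Otherwise separate $T$ from $(L\cap-P)\times(-\infty,0)$ within $L\times\mathbb R$. We obtain a nonzero $(c,\tau)\in L\times\mathbb R_+$ with

$$(L_i,c_i)\in\mathcal I(P_i)\ \ \text{for all }i,\qquad\langle c,y\rangle+\tau t\ge0\ \ \text{on }T.$$

If $(L_i,c_i)\in\mathcal J$ and $R\ge1$ bounds $|y|$ on $T$, then $\langle c_i,y_i\rangle\le R\,\omega_{\mathcal J}(d(y))$. Thus each $\langle c_i,y_i\rangle$ is small.

Case 1: $\tau>0$. Then $-t\le\langle c,y\rangle/\tau$, which is small.

Case 2: $\tau=0$. Now $c\ne0$, and $-\langle c_i,y_i\rangle\le\sum_{l\ne i}\langle c_l,y_l\rangle$ is small as well. Hence $\operatorname{dist}(y,L')$ is small, where $L':=\prod_i(L_i\cap c_i^\perp)$ is a proper subspace of $L$. Let $T':=T\cap(L'\times\mathbb R)$.

If $T'$ is empty, then $\operatorname{dist}(y,L')$ has a positive minimum on $T$. So $-t$ is at most a multiple of it, and is small.

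If $T'$ is nonempty, Hoffman's bound [4] says that on $T$ the distance to $T'$ is at most a multiple of $\operatorname{dist}(y,L')$. Thus, for some $\omega\in\mathcal M$, each $(y,t)\in T$ lies within $\omega(d(y))$ of $T'$. The vertices of $T'$ form a test set, which by induction is governed by some $\omega'\in\mathcal M$. Therefore

$$-t\le\omega(d(y))+\omega'\big(d(y)+\omega(d(y))\big)\quad\text{on }T,$$

and $-t$ is small. q.e.d.

**Remarks**

1) Every cone definable in an o-minimal expansion of the real field is moderate. Indeed $\mathcal I(P)$ is then definable, and a definable set is a finite union of locally closed cells [2, Chapter 3].

2) Let $P$ be pointed with interior points, and let all its nonzero proper faces be rays. Then $P$ is moderate, with no assumption on its curvature. To see this, divide the subspaces into the open class where $L\cap P=\{0\}$, the open class where $L$ meets $\operatorname{int}P$, and the remaining closed class, where $L\cap P$ is a ray. On each class $L\mapsto L\cap P$ is lower semicontinuous. So $\mathcal I(P)$ is relatively closed over each class, and (iii) holds.

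The link between $\sigma$-compactness and eventual domination goes back to Hurewicz [5]. We shall also need the following classical fact (compare [6]).

**Lemma 3.** If a subset $E$ of a separable metric space is not an $F_\sigma$-set, then there is a nonempty closed set $\mathcal C$ in which both $\mathcal C\cap E$ and $\mathcal C\setminus E$ are dense.

*Proof.* Let $O$ be the union of all open $V$ for which $V\cap E$ is $F_\sigma$. By Lindelöf's theorem $O\cap E$ is $F_\sigma$. Hence $\mathcal C:=\operatorname{cl}(E\setminus O)$ is nonempty. It is disjoint from $O$, and $\mathcal C\cap E$ is dense in it.

If $V$ is open and $V\cap\mathcal C\subset E$, then $V\cap E=(V\cap\mathcal C)\cup(V\cap O\cap E)$ is $F_\sigma$. So $V\subset O$ and $V\cap\mathcal C=\emptyset$. q.e.d.

The failure of (2) only provides large multipliers along a sequence of tolerances. With two copies of the cone, two such sequences can be interlaced so as to leave no gaps. The construction is modelled on Khintchine's construction of singular pairs of real numbers [7].

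**Theorem 2.** Exactly one of the following holds:

(A) All powers $P^k$ are moderate.

(B) For every gauge $\varphi$ there is a test set $W$ for $P\times P$ with $N(W,\varepsilon)>\varphi(\varepsilon)$ for all sufficiently small $\varepsilon$.

*Proof.* (A) excludes (B). Suppose that (A) fails. By Theorem 1 some $\mathcal T_n$, formed for $P$, is not $F_\sigma$. Take $\mathcal C$ from Lemma 3 with $E=\mathcal T_n$, and put $r_k:=\varphi(1/(k+1))$.

We construct bounded, relatively open sets $V_j\subset\mathcal C$, tuples $X_j\in V_j\setminus\mathcal T_n$, and positive integers $k_1<k_2<\dots$ such that $\gamma(X_j,\infty)>1/k_j$, $\operatorname{cl}V_{j+2}\subset V_j$, and every $W\in V_{j+2}$ satisfies

$$\gamma(W,r_k)>1/k\quad(k_j\le k<k_{j+1}),\qquad\gamma(W,\infty)<1/j.\tag{4}$$

Start with any nonempty, bounded, relatively open $V_1=V_2$. Once a nonempty $V_j$ is given, the density of $\mathcal C\setminus\mathcal T_n$ allows us to choose $X_j$ and then $k_j$.

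Suppose all choices have been made up to index $j+1$. The finitely many inequalities on the left of (4) hold at $X_j$, because $\gamma(X_j,r)\ge\gamma(X_j,\infty)$. They persist on a relatively open neighbourhood $V$ of $X_j$ with $\operatorname{cl}V\subset V_j$. Put

$$V_{j+2}:=\{W\in V\mid\gamma(W,\infty)<1/j\}.$$

This set is relatively open, since $\gamma(\cdot,\infty)$ is an infimum of continuous functions. It is nonempty, since it contains $V\cap\mathcal T_n$.

By compactness there is a tuple $W'$ in all $V_j$ with $j$ odd, and a tuple $W''$ in all $V_j$ with $j$ even. By (4) and Lemma 1 both are test sets, and for each $k\ge k_1$ at least one of $N(W',1/k)$ and $N(W'',1/k)$ exceeds $r_k$. Let

$$W:=\{((y,0),t)\mid(y,t)\in W'\}\cup\{((0,y),t)\mid(y,t)\in W''\}.$$

Then $N(W,\varepsilon)^2=N(W',\varepsilon)^2+N(W'',\varepsilon)^2$, so $W$ is a test set for $P\times P$. For $k\ge k_1$ and $1/(k+1)<\varepsilon\le1/k$ we get $N(W,\varepsilon)>r_k\ge\varphi(\varepsilon)$. q.e.d.

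## 3. The three-dimensional case

Closed convex cones of dimension at most two are polyhedral, and so are those in $\mathbb R^3$ which contain a line. For these $N(W,\cdot)$ is bounded. In this section we therefore assume that

> $Y=\mathbb R^3$, and $P$ is pointed and has interior points.

Let $\Sigma$ be the closed curve of unit vectors in the boundary of $P^*$. For $u\in\Sigma$ the face $F_u:=P\cap u^\perp$ has dimension one or two. Put

$$U:=\{u\in\Sigma\mid\dim F_u=2\}.$$

Let $\ell(u)$ be the diameter of the set of unit vectors in $F_u$. The two-dimensional faces cut nonoverlapping arcs from the rectifiable curve of unit vectors in the boundary of $P$. Hence $\{u\mid\ell(u)\ge\eta\}$ is finite for each $\eta>0$, and $U$ is countable. Finally, by compactness,

$$\sigma_u(\delta):=\max\{\operatorname{dist}(p,F_u)\mid p\in P,\ |p|\le1,\ \langle u,p\rangle\le\delta\}$$

is a modulus.

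**Lemma 4.** a) Every test set is governed by $\delta\mapsto C(\delta+\sigma_u(\delta))$ for some $u\in\Sigma$ and some positive integer $C$.

b) If $\Sigma'\subset\Sigma$ is compact, $\eta>0$, and $\ell<\eta$ on $\Sigma'$, then there is $\delta>0$ with $\sigma_u(\delta)\le\eta$ for all $u\in\Sigma'$.

*Proof.* a) Separation gives a nonzero $(u,\tau)\in P^*\times\mathbb R_+$ with $\langle u,y\rangle+\tau t\ge0$ on $T=\operatorname{conv}W$. If $\tau>0$, then $-t\le|u|\,d(y)/\tau$, and any element of $\Sigma$ will do.

Let $\tau=0$ and $|u|=1$. The cone $F:=P\cap u^\perp$ is polyhedral, and $W$ is a test set for it by Lemma 1. Consequently $-t\le C_1\operatorname{dist}(y,-F)$ on $T$ for some $C_1$.

For $(y,t)\in T$ let $-p$ be the point of $-P$ nearest to $y$. Then $|p|\le|y|\le R$ for a fixed $R\ge1$, and

$$\langle u,p\rangle=\langle u,p+y\rangle-\langle u,y\rangle\le d(y).$$

If $u\in\Sigma$, it follows that $\operatorname{dist}(y,-F)\le d(y)+R\,\sigma_u(d(y))$. If $u\in\operatorname{int}P^*$, then $|p|$, and hence $\operatorname{dist}(y,-F)=|y|$, is at most a multiple of $d(y)$. In that case again any element of $\Sigma$ will do.

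b) Otherwise there are $u_n\in\Sigma'$ and $p_n\in P$ with $|p_n|\le1$, $\langle u_n,p_n\rangle\to0$ and $\operatorname{dist}(p_n,F_{u_n})>\eta$. Choose unit vectors $q_n\in F_{u_n}$, and pass to a subsequence with $(u_n,p_n,q_n)\to(u,p,q)$. Then $u\in\Sigma'$ and $p,q\in F_u$. This gives the contradiction

$$\eta\le\big|\,p-|p|q\,\big|\le\ell(u)<\eta.$$

q.e.d.

Recall that a set is *scattered* if each of its nonempty subsets has an isolated point.

**Theorem 3.** A pointed closed convex cone $P\subset\mathbb R^3$ with interior points is moderate if and only if $U$ is scattered.

*Proof.* a) Let $U$ be scattered. Then $\Sigma\setminus U$ is $F_\sigma$. Otherwise Lemma 3 would give a nonempty closed set $\mathcal C$ in which $U$ and its complement are both dense, and $U\cap\mathcal C$ would have no isolated point.

Write $\Sigma\setminus U$ as a countable union of nonempty compact sets $\Sigma_j$. Since $\ell=0$ on $\Sigma_j$, Lemma 4 b) shows that $\sup_{u\in\Sigma_j}\sigma_u$ is a modulus. Together with the $\sigma_u$ for $u\in U$, these are countably many moduli, and each $\sigma_u$ is dominated by one of them. By Lemmas 4 a) and 2, $P$ is moderate.

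b) Let $P$ be moderate. The pairs $(u,q)$ with $u\in\Sigma$, $q\in F_u$ and $|q|=1$ form a compact set. For such a pair, $F_u$ is a ray exactly when both $(u^\perp,u\times q)$ and $(u^\perp,-u\times q)$ belong to $\mathcal I(P)$. By Theorem 1, $\Sigma\setminus U$ is thus the projection of a $\sigma$-compact set, and so is $\sigma$-compact.

Suppose that a nonempty $D\subset U$ has no isolated point. Then $\operatorname{cl}D$ is covered by countably many points and countably many compact sets missing $D$. All of these meet $\operatorname{cl}D$ in nowhere dense sets, contrary to Baire's theorem. q.e.d.

**Remarks**

1) There are non-moderate cones in $\mathbb R^3$. Enumerate the rationals of $(0,1)$ as $a_1,a_2,\dots$, and let $P^*$ be generated by the points $(a,b,1)$ with

$$0\le a\le1,\qquad\sum_n2^{-n}|a-a_n|\le b\le2.$$

The lower boundary has a corner over every $a_n$. These corners give a subset of $U$ without isolated points.

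2) If all faces of $P\subset\mathbb R^3$ are exposed, then $P$ is moderate. Let $u\in U$, and let $u_1,u_2\in\Sigma$ expose the two extreme rays of $F_u$. For $0<\lambda\le1$ the vector $(1-\lambda)u+\lambda u_i$ exposes the $i$-th ray. After normalization we obtain two arcs of $\Sigma$ which start at $u$, are otherwise disjoint, and contain no other point of $U$. So every point of $U$ is isolated.

Even when $P$ is not moderate, a weaker bound survives.

**Theorem 4.** For every closed convex cone $P\subset\mathbb R^3$ there is a gauge $\varphi$ such that each test set $W$ satisfies $N(W,1/k)\le\varphi(1/k)$ for infinitely many integers $k$.

*Proof.* For polyhedral $P$ take $\varphi(\varepsilon)=1/\varepsilon$. Otherwise the assumptions of this section hold.

The sets $U_k:=\{u\in\Sigma\mid\ell(u)\ge k^{-2}\}$ are finite and increase with $k$. Choose $\lambda_k\downarrow0$ such that distinct points of $U_{k+1}$ are more than $2\lambda_k$ apart. Let

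$$E_k:=U_k\cup\{u\in\Sigma\mid|u-u'|\ge\lambda_k\ \ \forall u'\in U_k\}.$$

By Lemma 4 b) and the finiteness of $U_k$, there is a decreasing sequence $\delta_k\in(0,k^{-2}]$ with $\sigma_u(\delta_k)\le k^{-2}$ for all $u\in E_k$.

Every $u\in\Sigma$ lies in infinitely many $E_k$. If not, then for all large $k$ there is $u_k\in U_k$ with $0<|u-u_k|<\lambda_k$. Hence $|u_k-u_{k+1}|<2\lambda_k$, which forces $u_k=u_{k+1}$. So $|u-u_k|$ is eventually a positive constant, although $\lambda_k\to0$.

Given $W$, take $u$ and $C$ from Lemma 4 a). For all large $k$ with $u\in E_k$ we have $C(\delta_k+\sigma_u(\delta_k))\le1/k$, and $-t\le k$ on $W$. By (3), $N(W,1/k)\le k/\delta_k$. It suffices to put $\varphi(\varepsilon):=k/\delta_k$ for $1/(k+1)<\varepsilon\le1/k$. q.e.d.

## 4. The four-dimensional case

Theorem 4 rests on the fact that only finitely many proper faces exceed a given size. In $\mathbb R^4$ large faces can accumulate, and we use this to store all gauges in one cone.

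Fix $0\le\alpha<1$ and put $\rho:=16^{-1/(1+\alpha)}$, so that $1/16\le\rho<1/4$. Let $\Gamma$ be the Cantor set of all numbers $\sum_{j\ge1}x_j4^{-j}$ with digits $x_j\in\{0,1,2\}$. If the expansions of $a,s\in\Gamma$ first differ in place $i$, then

$$|a-s|\ge4^{-i}/3.\tag{5}$$

In particular the digits are unique and depend continuously on $a$.

Let $h(a):=\rho^\nu$, where $\nu$ is the number of nonzero digits of $a$ and $\rho^\infty=0$. As a decreasing limit of continuous functions, $h$ is upper semicontinuous. With $v(a,\tau):=(1,a,a^2,\tau)$, the set

$$G:=\{v(a,\tau)\mid a\in\Gamma,\ |\tau|\le h(a)\}$$

is therefore compact. It generates a pointed closed convex cone $K\subset\mathbb R^4$ with interior points. We set $P_\alpha:=-K$.

Write $y^*=(-q_0,-q_1,-q_2,\mu)$ and $q(a)=q_0+q_1a+q_2a^2$. Then $\langle y^*,v(a,\tau)\rangle=\mu\tau-q(a)$, and hence

$$y^*\in P_\alpha^*\iff q\ge|\mu|\,h\ \text{ on }\Gamma.\tag{6}$$

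**Theorem 5.** Let $0\le\alpha<1$, and let $\varphi$ be a gauge such that $\varphi(1)=1$ and $\varepsilon^\alpha\varphi(\varepsilon)$ is nonincreasing. Then $P_\alpha$ has a test set $W$ of two points with

$$\tfrac1{25}\,\varphi(8\varepsilon)\le N(W,\varepsilon)\le200\,\varphi(\varepsilon/16)\qquad(0<\varepsilon<1/8).$$

For the cone $P_0$ this applies to every gauge with $\varphi(1)=1$.

*Proof.* The numbers $\psi_n:=\rho^{-n}\varphi(\rho^n)$ satisfy $\psi_0=1$ and $\psi_{n+1}\ge\rho^{-1-\alpha}\psi_n=16\psi_n$. So the integers $j_n:=\lfloor\log_{16}\psi_n\rfloor$ increase strictly from $j_0=0$, and

$$16^{j_n}\rho^n\le\varphi(\rho^n)<16^{j_n+1}\rho^n.\tag{7}$$

Put $s:=\sum_{n\ge1}4^{-j_n}$. Then $s\in\Gamma$, $s\le1/3$ and $h(s)=0$. Let

$$W:=\{(v(s,0),0),\ (v(s,1),-1)\}.$$

The constraints in (1) are (6) together with

$$q(s)\le\varepsilon,\qquad\mu\ge1-\varepsilon+q(s).\tag{8}$$

a) For the upper bound choose $n\ge1$ with $\rho^n\le\varepsilon<\rho^{n-1}$. Take

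$$\mu=1,\qquad q(a)=\varepsilon+M(a-s)^2,\qquad M:=9\cdot16^{j_n}\rho^{n-1}\ge144.$$

Then (8) holds. To check (6), let $a\in\Gamma\setminus\{s\}$ first differ from $s$ in place $i$. If $i>j_n$, then $h(a)\le\rho^n\le\varepsilon$. Otherwise $j_{m-1}<i\le j_m$ for some $1\le m\le n$, and (5) gives

$$M(a-s)^2\ge16^{j_n-j_m}\rho^{n-1}\ge(16\rho)^{n-m}\rho^{m-1}\ge\rho^{m-1}\ge h(a).$$

So (6) holds. Using (7) and $\rho^n\ge\varepsilon/16$, we find

$$|y^*|\le1+\varepsilon+M\sqrt{1+4s^2+s^4}\le\tfrac54M\le180\,\varphi(\rho^n)\le180\,\varphi(\varepsilon/16).$$

In particular $W$ is a test set.

b) For the lower bound choose $n\ge1$ with $\rho^n\le8\varepsilon<\rho^{n-1}$. Let $y^*$ satisfy (6) and (8), so that $\mu\ge7/8$. Put

$$\beta:=4^{-j_n},\qquad\theta:=\sum_{m\ge n}4^{-j_m}\le\tfrac43\beta.$$

Both $s-\theta$ and $s+\beta$ belong to $\Gamma$, and $h(s-\theta)=\rho^{n-1}$. Since $q$ is quadratic,

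$$q_2\,\beta\theta=\frac{\beta\,q(s-\theta)+\theta\,q(s+\beta)}{\beta+\theta}-q(s)\ge\tfrac37\cdot\tfrac78\,\rho^{n-1}-\varepsilon\ge\tfrac14\rho^{n-1}.$$

By (7) and $\rho<1/4$ it follows that

$$|y^*|\ge q_2\ge\tfrac3{16}\,16^{j_n}\rho^{n-1}\ge\tfrac3{64}\,\varphi(\rho^n)\ge\tfrac1{25}\,\varphi(8\varepsilon).$$

q.e.d.

In $\mathbb R^3$ a cone can fail to be moderate only if it has unexposed faces. This is no longer so in $\mathbb R^4$. Following Lourenço [11], call a closed convex cone $K$ *amenable* if for each face $F$ there is $\kappa$ with

$$\operatorname{dist}(x,F)\le\kappa\operatorname{dist}(x,K)\qquad\forall x\in\operatorname{span}F.\tag{9}$$

All faces of an amenable cone are exposed [12, Proposition 2.3].

**Theorem 6.** For $0<\alpha<1$ the cone $P_\alpha$ is amenable.

*Proof.* We work with $K=-P_\alpha$, which is generated by $E:=\{v(a,\pm h(a))\mid a\in\Gamma\}$. Now $1/16<\rho<1/4$. If $h(a_0)>0$, then $a_0$ has a finite expansion, and so

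$$h(a)\le\rho\,h(a_0)\quad\text{for all }a\in\Gamma\setminus\{a_0\}\text{ near }a_0.\tag{10}$$

a) Every point $v(a_0,\pm h(a_0))$ spans an exposed ray. If $h(a_0)=0$, use the linear functional whose value at $v(a,\tau)$ is $(a-a_0)^2$. If $h(a_0)>0$, then by (10) we may use $M(a-a_0)^2+h(a_0)\mp\tau$ with $M$ large.

Condition (9) is trivial for $F=K$. It holds for $\dim F\le1$ because $K$ is pointed. Let $F$ be two-dimensional, generated by $e_1,e_2\in E$ with exposing functionals $\pi_1,\pi_2$. For $x=\lambda_1e_1+\lambda_2e_2$ we have

$$\lambda_1\pi_2(e_1)=\pi_2(x)\ge-|\pi_2|\operatorname{dist}(x,K),$$

where $\pi_2(e_1)>0$. The same holds with the indices exchanged, and (9) follows.

b) Let $\dim F=3$. Then $F=K\cap\ker\pi$ for a nonzero functional with $\pi(v(a,\tau))=q(a)-\mu\tau$ and $q\ge|\mu|h$ on $\Gamma$. We claim that, for some $C$,

$$\operatorname{dist}(e,F)\le C\,\pi(e)\qquad\forall e\in E.\tag{11}$$

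By sublinearity (11) extends to $K$. If $x\in\ker\pi$ and $e\in K$ is nearest to $x$, it gives $\operatorname{dist}(x,F)\le(1+C|\pi|)\,|x-e|$, which is (9).

Suppose that (11) fails. Then there are distinct $e_n=v(a_n,\tau_n)\in E\setminus F$ with $\pi(e_n)/\operatorname{dist}(e_n,F)\to0$. We may assume that $e_n\to v(a_0,\tau_0)\in F\cap G$ and $a_n\ne a_0$. We obtain a contradiction by showing that, for large $n$ and some $c>0$,

$$\pi(e_n)\ge c\,|a_n-a_0|,\qquad\operatorname{dist}(e_n,F)=O(|a_n-a_0|).\tag{12}$$

Note first that if $\mu=0$, then $q$ has two distinct zeros, because $\dim F=3$. Both zeros are then simple.

Case 1: $h(a_0)>0$. By (10), $|\tau_n|\le\rho h(a_0)$ for large $n$, so $|\tau_0|<h(a_0)$. From $\mu\tau_0=q(a_0)\ge|\mu|h(a_0)$ we get $\mu=0$. Thus $a_0$ is a simple zero of $q$, and $v(a_0,\tau_n)\in F$. This gives (12).

Case 2: $h(a_0)=0$. Then $\tau_0=0$ and $q(a_0)=0$. The truncation $b_j$ of $a_0$ after $j$ digits satisfies

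$$0<a_0-b_j\le4^{-j},\qquad q(b_j)\ge|\mu|\rho^j.$$

Since $\rho>1/16$, the zero $a_0$ is simple also when $\mu\ne0$. As $q\ge0$ on $\Gamma$ and $b_j\uparrow a_0$, the set $\Gamma$ cannot accumulate at $a_0$ from the right. Hence all but finitely many digits of $a_0$ equal $2$.

If $a_n$ first differs from $a_0$ in place $i_n$, it follows that $|\tau_n|=h(a_n)=O(\rho^{i_n})$. By (5) and $\rho<1/4$ this is $o(|a_n-a_0|)$. Again (12) follows. q.e.d.

**Remarks**

1) Given any gauge $\psi$, apply Theorem 5 to $\varphi(\varepsilon):=\psi(\varepsilon/8)/(\varepsilon\,\psi(1/8))$. The resulting test set has $N(W,\varepsilon)/\psi(\varepsilon)\to\infty$ as $\varepsilon\to0$. So Theorem 4 fails in $\mathbb R^4$, even for the amenable cone $P_{1/2}$.

2) The same examples can be read as statements about error bounds. The line $\tau\mapsto v(s,\tau)$ meets $K$ only at $\tau=0$, and $D(\tau):=\operatorname{dist}(v(s,\tau),K)$ is convex. Lemma 1 gives

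$$N(W,\varepsilon)=\sup_{\varepsilon<\tau\le1}\frac{\tau-\varepsilon}{D(\tau)}\le\frac{\varepsilon}{D(\varepsilon)}.$$

Hence $0<D(\varepsilon)\le25\,\varepsilon/\varphi(8\varepsilon)$ for $0<\varepsilon<1/8$. One fixed amenable cone in $\mathbb R^4$ thus has lines which touch it in a single point with arbitrarily flat contact.

## 5. Multipliers at weakly efficient points

With $Z$ and $Q$ as in Section 1, consider the following data:

> $C$ is a convex set, $f:C\to Y$ is $P$-convex, and $g:C\to Z$ is $Q$-convex;
> $x^o\in C$ satisfies $f(x^o)\in-P$;
> no $x\in C$ satisfies both $f(x)\in-P$ and $g(x)-g(x^o)\in\operatorname{int}(-Q)$.

By the Corollary in [3] there is $z^*\in Q^*\setminus\{0\}$ such that, for every $\varepsilon>0$ and every nonempty finite $\mathfrak X\subset C$, the inequalities

$$\langle z^*,g(x^o)\rangle-\varepsilon\le\langle y^*,f(x)\rangle+\langle z^*,g(x)\rangle\qquad\forall x\in\mathfrak X\tag{13}$$

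have a solution $y^*\in P^*$.

**Corollary.** The finite-dimensional cone $P$ is moderate if and only if there is a gauge $\varphi$, depending only on $P$, with the following property. For all such data, all such $z^*$ and all $\mathfrak X$, system (13) has a solution $y^*\in P^*$ with $|y^*|\le\varphi(\varepsilon)$ whenever $\varepsilon$ is sufficiently small.

*Proof.* The points $(f(x),\langle z^*,g(x)-g(x^o)\rangle)$, $x\in\mathfrak X$, form a test set. This proves necessity.

Conversely, let $W$ be a test set. Adjoin the point $x^o:=(0,0)$, which does not change $N$. Take $C=\operatorname{conv}W$, $\mathfrak X=W$, $Z=\mathbb R$, $Q=\mathbb R_+$, $f(y,t)=y$, $g(y,t)=t$ and $z^*=1$. By Lemma 1 these data are of the required kind, and (13) becomes the constraint in (1). q.e.d.

In particular, by Theorem 1 and the remarks following it, such a gauge exists whenever $P$ is a finite product of strictly convex cones and cones definable in o-minimal structures. No continuity or closedness of $C$, $f$ or $g$ is needed.
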